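# A Quarter-Wavelength Limit for Stable, Low-Distortion Alignment of Band-Limited Flow Maps

Claude

*Autonomous unpublished manuscript*

## Abstract

Flow map alignment adds a terminal penalty to the flow-matching loss and propagates that penalty through learned finite-time maps. Its existing analysis bounds the errors caused by inexact maps and Jacobians. We prove a limit that remains when both are exact. We study the population objective for smooth data, with the exact pretrained flow composed with an invertible, time-dependent Fourier adapter of bandwidth $k$. For any terminal objective and any weight, every local minimizer of bounded distortion moves the generated samples by only $O(1/k)$ in root mean square. For smooth penalties with a nonzero averaged gradient, we find the sharp asymptotic constant. It applies to all local minimizers of bounded distortion in dimension one, and in higher dimensions to those whose adapter Jacobians also tend to the identity. Their locally averaged source displacement along the penalty gradient is at most a quarter of the shortest available wavelength. In a homogeneous one-dimensional model, this threshold is exact at finite bandwidth, and above it there is no local minimizer at all.

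## 1 Introduction

A generator used in science or engineering often has to meet requirements that its training distribution does not meet exactly. The constraint may have been imposed after the data were collected, or the data may have been smoothed or compressed. A common remedy keeps the flow-matching (FM) loss as an anchor and adds a penalty on the final sample. The penalty weight is then expected to trade a gradual change in the generator for a gradual reduction in violation.

Anonymous (2027), which we call SFA, makes this approach simulation-free. A learned flow map supplies the states and sensitivities in the ODE adjoint, and consistency training transfers the update to every sampling schedule. SFA bounds the resulting errors and identifies the accuracy of the map Jacobian as its main limitation. Infeasible training targets occur in its experiments: every held-out latent reconstruction in its Dynamic Stall task exceeds the residual tolerance.

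We ask how much alignment is available once the map and Jacobian errors have been removed. The obstacle is a mismatch between the two terms of the objective. The FM loss charges a velocity correction according to the *reference* density, whereas the penalty rewards it according to the *model's* density. A travelling wave can bunch the samples and then push hardest where they are bunched. Its benefit grows with its frequency, but its FM cost does not. Our contributions quantify this effect for smooth data and Fourier adapters of bandwidth $k$.

▷ **A limit for every terminal objective.** A local minimizer of distortion $K$ moves samples by at most $CK^{3d}/k$, provided $k\ge CK^{2d}$ (Theorem 3). The constant does not depend on the terminal objective or its weight. A fixed amount of movement therefore forces distortion that grows as a power of $k$.

▷ **The sharp constant.** For smooth penalties, the largest stable weight is asymptotically $2/(\Gamma k)$, where $\Gamma$ is given by a scalar eigenvalue problem (Theorem 4). The upper bound assumes a nonzero averaged penalty gradient, bounded distortion and, if $d\ge2$, adapter Jacobians tending to the identity. We construct local minimizers at every smaller multiple of $1/k$.

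▷ **An exact classification.** In a homogeneous one-dimensional model, the uniform shift is the only local minimizer below a quarter wavelength, and none exists above it (Proposition 5). This result needs no distortion assumption and extends to translation-invariant quadratic regularizers.

## 2 Related Work

**Terminal penalties with a reference-path anchor.** The pretraining loss regularizes reward fine-tuning in Xu et al. (2023) and constrained flow matching in Huan et al. (2026). SFA combines this objective with the self-distilled flow maps of Boffi et al. (2025). Kunkel et al. (2026) study the statistical benefit of a related penalty for affine velocity classes and, at small weights, for fixed features. Beltran-Velez et al. (2026) construct velocity fields with small reference-path error and poor endpoint laws. We ask a different question: which models can be local minimizers of the penalized objective? We know of no earlier bound on their displacement in terms of resolution.

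**Geometry of the Eulerian action.** The closest mathematical antecedent is due to Michor & Mumford (2005). They use compression waves to show that the right-invariant $L^2$ metric on diffeomorphisms has vanishing geodesic distance. The excess FM risk is a weighted action of this type, and our preliminary Proposition 1 is a second-order counterpart of their result. Net transport by an oscillating velocity is the classical Stokes drift (Stokes, 1847). Skew-symmetric terms are also known to govern second variations in optimal control (Agrachev, 2019). Our main results give the rate and the exact threshold at finite resolution.

**Proof techniques.** Theorem 3 adapts the argument of Myers (1941), which sums second variations over a moving orthonormal frame. The one-dimensional arguments use an idea of Ahmadi & Zhang (2022), who show that the second-order points of a cubic polynomial form a convex set. The existence proof uses IMS localization (Simon, 1983). We prove the versions that we need.

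## 3 Terminal Alignment with a Flow-Matching Anchor

Let $Z\sim p_0=N(0,\sigma^2I_d)$ and $X\sim p_{\rm data}$ be independent, and let $p_t$ be the law of $X_t=(1-t)Z+tX$. Write $v_{\rm fm}(x,t)=\mathbb E[X-Z\mid X_t=x]$, and let $\phi_t^v$ be the flow of a velocity $v$. Up to an additive constant, objective (3) of SFA is

$$J_\lambda=\Delta+\lambda R,\qquad \Delta=\int_0^1\mathbb E|v-v_{\rm fm}|^2(X_t,t)\,dt,\qquad R=\mathbb E\,\rho(\phi^v_1(Z)).\tag{1}$$

**Why resolution matters.** Without a restriction on the model, this objective has no smooth, Lipschitz local minimizer.

**Proposition 1 (Instability at unlimited resolution).** *Let $p_{\rm data}$ have a finite second moment, let $\rho\in C^2$ be nonconstant, and let $\lambda>0$. Suppose $v$ is smooth and uniformly Lipschitz in $x$, with $J_\lambda(v)$ finite. Then there is a smooth, compactly supported field $b$ such that $\epsilon=0$ is not a local minimum of $J_\lambda(v+\epsilon b)$.*

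All proofs are in Appendix A. The perturbation has high frequency, so we now fix a highest frequency and ask what remains possible.

**Standing assumptions.** From here on, $v_{\rm fm}$ is smooth on $\mathbb R^d\times[0,1]$, $D_xv_{\rm fm}$ is bounded, and all derivatives have polynomial growth. This holds for nondegenerate Gaussian data, and for any compactly supported law convolved with an isotropic Gaussian. The flow $\Phi_t$ of $v_{\rm fm}$ pushes $p_0$ to $p_t$. Except in Theorem 3, we also take $\rho$ to be smooth with derivatives of polynomial growth. Constants $c,C$ may depend on $d$, $\sigma$ and the data and, except in Theorem 3, on $\rho$.

## 4 Exact Flow Maps at Finite Resolution

### 4.1 Band-Limited Adapters

Let $\mathbb T=\mathbb R^d/\mathbb Z^d$. Since $\sigma$ is arbitrary, the unit period is only a choice of scale. Let $\mathcal F_k$ be the space of real trigonometric polynomials with frequencies $\nu\in2\pi\mathbb Z^d$, $|\nu|\le k$. Its wavelengths are at least $2\pi/k$. An *adapter* is an element of

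$$\mathcal H_k=\{\xi\in H^1([0,1];\mathcal F_k^d):\xi_0=0\}.$$

We write $\|\cdot\|$ for the norm of $L^2(\mathbb T)$ and $\|\cdot\|_2$ for that of $L^2(\mathbb T\times[0,1])$. The norm on $\mathcal H_k$ is $\|\dot\xi\|_2$.

Put $S_t(z)=z+\xi_t(z)$ and $F=I+D\xi$. The adapter is *admissible* if $\det F>0$ everywhere. Then $S_t$ is a proper local diffeomorphism of $\mathbb R^d$, hence a diffeomorphism. It defines the model

$$T_{0,t}=\Phi_t\circ S_t,\qquad T_{s,t}=T_{0,t}\circ T_{0,s}^{-1},\qquad v(T_{0,t}(z),t)=\partial_tT_{0,t}(z).\tag{2}$$

These maps are the exact flow of $v$. Thus the consistency residual vanishes, the map adjoint is exact, and all sampling schedules return the same sample. On this class, the population update from SFA's joint loss (12) is the gradient of $J_\lambda$ with $\lambda=\lambda_{\rm adj}+\lambda_{\rm vio}$.

A change of variables (Appendix A.2) gives

$$\Delta(\xi)=\int_0^1\!\!\int_{\mathbb T}\det F\;\dot\xi^\top G(z+\xi,t)\,\dot\xi\,dz\,dt,\qquad R(\xi)=\int_{\mathbb T}W(z,\xi_1(z))\,dz,\tag{3}$$

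where

$$G(z,t)=\sum_{j\in\mathbb Z^d}\big(p_0\,D\Phi_t^\top D\Phi_t\big)(z+j),\qquad W(z,y)=\sum_{j\in\mathbb Z^d}p_0(z+j)\,\rho(\Phi_1(z+j+y)).$$

Both functions are smooth, and $G$ is uniformly positive definite. We call $g(z)=\nabla_yW(z,0)$ the *averaged penalty gradient*. Formula (3) extends $J_\lambda$ smoothly to all of $\mathcal H_k$.

### 4.2 Stability and Distortion

An admissible adapter is *stable* for $J_\lambda$ if $dJ_\lambda(\xi)=0$ and $d^2J_\lambda(\xi)\succeq0$. It is *path-stable* if these two conditions hold for $\Delta$ on the perturbations $\eta$ with $\eta_1=0$.

Such perturbations leave the generated samples unchanged. Every admissible local minimizer of $\Delta+\Psi(T_{0,1})$ is therefore path-stable, for any real-valued functional $\Psi$. This includes black-box rewards and losses on the output distribution. Stable adapters are also path-stable.

The *distortion* $K(\xi)$ is the least $K\ge1$ such that, at each time, $F=F'O$ for a $K$-Lipschitz map $O:\mathbb T\to SO(d)$ and a matrix field satisfying

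$$|F'u|\le K|u|,\qquad u^\top F'u\ge|u|^2/K\qquad(u\in\mathbb R^d).$$

It measures stretching, compression and the spatial rate of twisting. By polar decomposition it is finite for every admissible adapter. For $d=1$, it is the largest bi-Lipschitz constant of the maps $S_t$.

### 4.3 A Single Travelling Wave

Freeze $z$, and consider a wave with unit direction $n$ and complex amplitude $\Xi\in H^1([0,1];\mathbb C^d)$, $\Xi(0)=0$. Let $\mu\ge0$ denote the penalty weight times the frequency. The proofs identify the leading second variation as

$$q_{z,\mu n}(\Xi)=\int_0^1\Big(\dot\Xi^*G\dot\Xi-\mu\,{\rm Re}\big[i(n\cdot\Xi)\,\overline{g\cdot\dot\Xi}\,\big]\Big)dt.\tag{4}$$

Its sign is decided by a scalar problem. With the supremum over nonzero $\zeta\in H^1[0,1]$, define

$$\gamma(z,n)^2=\sup_{\zeta(0)=0}\frac{\int_0^1(g^\top G^{-1}g)\,|\zeta|^2\,dt}{\int_0^1(n^\top G^{-1}n)^{-1}\,|\dot\zeta|^2\,dt},\qquad\Gamma=\sup_{z,\,|n|=1}\gamma(z,n).\tag{5}$$

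**Lemma 2 (One-wave criterion).** *The form $q_{z,\mu n}$ is nonnegative if and only if $\mu\gamma(z,n)\le2$. In that case*

$$q_{z,\mu n}(\Xi)\ge\Big(1-\frac{\mu\gamma(z,n)}2\Big)\int_0^1\dot\Xi^*G\dot\Xi\,dt.$$

*If $n$ is parallel to $g$, or if $G$ is a scalar matrix at each time, then $\gamma(z,n)=\frac2\pi|g|\int_0^1n^\top G^{-1}n\,dt$.*

## 5 Limits on Stable Alignment

The first bound makes no assumption on the terminal objective.

**Theorem 3 (Displacement of local minimizers).** *Let $\xi\in\mathcal H_k$ be path-stable with distortion at most $K$. If $k\ge CK^{2d}$, then*

$$\Delta(\xi)\le\frac{CK^{5d}}{k^2},\qquad\big(\mathbb E|T_{0,1}(Z)-\Phi_1(Z)|^2\big)^{1/2}\le\frac{CK^{3d}}k.\tag{6}$$

*The constant $C$ depends only on $d$, $\sigma$ and $p_{\rm data}$.*

Suppose a local minimizer lowers the mean of a Lipschitz penalty by a fixed amount. By (6), its distortion is at least a constant times $k^{1/(3d)}$.

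This also bounds the constants in SFA's Theorem 2 from below. That theorem involves $e^{\Lambda}$, where $\Lambda$ is the time integral of the Lipschitz constant of $v$. For $d=1$ we have $K\le Ce^\Lambda$, because $S_t=\Phi_t^{-1}\circ\phi^v_t$. Any such local minimizer therefore has $e^\Lambda\gtrsim k^{1/3}$.

The next theorem shows that the rate $1/k$ is attained and identifies its constant. Set

$$u_*(z)=-\frac12\int_0^1G^{-1}g\,dt,\qquad\mathcal I=\int_0^1\!\!\int_{\mathbb T}g^\top G^{-1}g\,dz\,dt.$$

**Theorem 4 (Sharp threshold).** *Assume $g\not\equiv0$.*

*(a) Let $k\to\infty$, and let $\xi^k\in\mathcal H_k$ be stable for $J_{\lambda_k}$, with $\lambda_k\ge0$ and $\sup_kK(\xi^k)<\infty$. If $d\ge2$, assume also that $\|D\xi^k\|_2\to0$. Then*

$$\limsup_k\,k\lambda_k\le2/\Gamma.\tag{7}$$

*Along any subsequence with $k\lambda_k\to\mu$,*

$$k\xi_1^k\rightharpoonup\mu u_*\ \text{ in }L^2(\mathbb T),\qquad k\,[R(0)-R(\xi^k)]\to\mu\mathcal I/2.\tag{8}$$

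*(b) For every $0<\mu<2/\Gamma$ and all large $k$, the objective $J_{\mu/k}$ has an admissible strict local minimizer in $\mathcal H_k$ with $\|D\xi\|_\infty=O(1/k)$.*

*(c) If $0\le\mu\le2/\Gamma$, then $|\mu u_*\cdot g|\le\frac\pi2|g|$ everywhere. If $G$ is everywhere a scalar matrix, as it is for $d=1$ or isotropic Gaussian data, then $\max_z|(2/\Gamma)u_*(z)|=\pi/2$.*

Among the families in (a), the supremum of the limiting values of $k$ times the penalty reduction is thus exactly $\mathcal I/\Gamma$. By (8) and (c), the locally averaged displacement along $g$ is asymptotically at most $\pi/(2k)$, a quarter of the wavelength $2\pi/k$.

Part (a) does not assume that $\xi^k$ belongs to the branch of solutions that starts at the pretrained model. In dimension one, it also covers adapters with density ripples of order one.

## 6 Examples

### 6.1 Shifting a Gaussian

Let $p_{\rm data}=p_0$ and $\rho(y)=-n\cdot y$ for a unit vector $n$. Then $\Phi_t(z)=s_tz$ with $s_t^2=(1-t)^2+t^2$. If $\theta$ is the periodized source density, then $G=\theta s_t^2I$ and $g=-\theta n$.

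Since $\int_0^1s_t^{-2}dt=\pi/2$, we obtain $\Gamma=1$ and $\mathcal I=\pi/2$. The critical weight is asymptotically $2/k$, and the critical mean shift is $\pi/(2k)$, in every dimension.

The model class contains translations of every size, all with distortion one. The limit therefore comes from the anchor. Suppose the velocity error is instead averaged along the model's own trajectories, as in optimal-control fine-tuning (Domingo-Enrich et al., 2025). For these data the anchor becomes $\int s_t^2\,\mathbb E|\dot\xi_t(Z)|^2dt$. The objective is then strictly convex in $\xi$ for every convex $\rho$, every $\lambda\ge0$ and every $k$.

### 6.2 An Exact Threshold with Regularization

Take $d=1$ in this example and let $\sigma\to\infty$, so that $\theta\to1$. A change of time and a rescaling of $\lambda$ remove $s_t$. We add a regularizer with Fourier weights $r_\nu=r_{-\nu}\ge0$ and study

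$$J^{\rm hom}(\xi)=\int_0^1\!\!\int_{\mathbb T}(1+\partial_z\xi)\,\dot\xi^2\,dz\,dt+\int_0^1\sum_\nu r_\nu|\partial_t\hat\xi_\nu|^2\,dt-\lambda\int_{\mathbb T}\xi_1\,dz.\tag{9}$$

**Proposition 5 (Exact classification).** *For $\lambda\ge0$, put*

$$m=\frac{\lambda}{2(1+r_0)},\qquad k_{\rm eff}=\max_{|\nu|\le k}\frac{|\nu|}{1+r_\nu}.$$

*If $mk_{\rm eff}<\pi/2$, then $\xi_t\equiv mt$ is a strict local minimizer of (9). It is the only point of $\mathcal H_k$ with zero gradient and nonnegative Hessian. If $mk_{\rm eff}>\pi/2$, there is no such point.*

An additional anchor of weight $\beta$ along the model's trajectories corresponds to $r_\nu\equiv\beta$. It multiplies the largest stable shift by $1+\beta$. Sobolev and kernel penalties also only lower $k_{\rm eff}$. The stable range stays finite as long as the model has one nonconstant Fourier mode.

## 7 Conclusion and Limitations

Exact consistency and exact adjoints do not make the penalty weight a freely adjustable trade-off. For band-limited adapters of bounded distortion, the FM anchor confines stable alignment to displacements of the order of the shortest wavelength. Under the conditions of Theorem 4, the sharp limit along the penalty gradient is a quarter of that wavelength.

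The results concern the population objective, fixed dimension, smooth data and the class (2). We do not prove them for general neural networks, and we do not analyze early stopping. If the FM target is exactly feasible and representable, it already minimizes (1) for a nonnegative violation penalty. The distortion forced by Theorem 3 may occur at an intermediate time, and we have not optimized its exponent. For $d\ge2$, it remains open whether ripples of bounded, nonvanishing size can improve the constant in Theorem 4. By Theorem 3, they cannot improve the rate.

## A Proofs

Write $P_k$ for the orthogonal projection onto frequencies $|\nu|\le k$, and $\iint$ for integration over $\mathbb T\times[0,1]$. For $k\ge1$ and $f\in\mathcal F_k$, Parseval and Cauchy–Schwarz give

$$\|\nabla f\|\le k\|f\|,\qquad\|f\|_\infty\le Ck^{d/2}\|f\|.\tag{10}$$

Also, $\|\eta_t\|\le\|\dot\eta\|_2$ for every $\eta\in\mathcal H_k$ and every $t$.

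### A.1 Instability at Unlimited Resolution

*Proof of Proposition 1.* Write $\phi_t=\phi^v_t$. The function $U=\rho\circ\phi_1$ is nonconstant. Choose a unit vector $n$ and a nonzero $\chi\in C_c^\infty$ such that $\partial_nU>0$ on the support of $\chi$. Set

$$\beta_t(z)=\chi(z)\cos(k\,n\cdot z+2\pi t)\,n,\qquad b_t=(D\phi_t\,\beta_t)\circ\phi_t^{-1}.$$

The flow of $v+\epsilon b$ is $\phi_t\circ\psi_t$, where $\psi$ is the flow of $\epsilon\beta$. We have

$$U(\psi_1z)-U(z)=\epsilon\int_0^1(\beta_t\cdot\nabla U)(\psi_tz)\,dt,\qquad\psi_tz=z+\epsilon\int_0^t\beta_s(z)\,ds+O_k(\epsilon^2).$$

With $\vartheta=k\,n\cdot Z$, the coefficient of $\epsilon^2$ in $R(v+\epsilon b)$ is therefore

$$-\frac k{2\pi}\,\mathbb E\Big[\chi^2\partial_nU\int_0^1\big(\sin(\vartheta+2\pi t)-\sin\vartheta\big)\sin(\vartheta+2\pi t)\,dt\Big]+O(1)=-\frac k{4\pi}\mathbb E[\chi^2\partial_nU]+O(1).$$

The corresponding coefficient in $\Delta$ is at most $\|b\|_\infty^2$, which is bounded in $k$. For large $k$, the coefficient of $\epsilon^2$ in $J_\lambda$ is negative. □

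### A.2 The Reduced Objective and the One-Wave Criterion

**Derivation of (3).** By (2), $(v-v_{\rm fm})(T_{0,t}z,t)=D\Phi_t(S_tz)\dot\xi_t(z)$. Since $p_t=(\Phi_t)_\#p_0$, the substitution $x=\Phi_t(S_tz)$ gives

$$\Delta=\int_0^1\!\!\int_{\mathbb R^d}p_0(S_tz)\,|D\Phi_t(S_tz)\dot\xi_t(z)|^2\det F\,dz\,dt.$$

Summing over period cells gives the first formula in (3). The second follows by the same summation. The variational equations show that $D\Phi_t$ and its inverse are bounded, and that all derivatives of $\Phi$ have polynomial growth. Hence the Gaussian sums defining $G$ and $W$ converge locally uniformly with all derivatives.

*Proof of Lemma 2.* Put $\zeta=n\cdot\Xi$ and $U=\dot\Xi-\frac{i\mu}2\zeta\,G^{-1}g$. Completing the square gives

$$q_{z,\mu n}(\Xi)=\int_0^1\Big(U^*GU-\frac{\mu^2}4(g^\top G^{-1}g)|\zeta|^2\Big)dt.$$

Let $\tilde\zeta(t)=\zeta(t)\exp\big(-\frac{i\mu}2\int_0^tn^\top G^{-1}g\big)$. Then $|\tilde\zeta|=|\zeta|$ and $|\dot{\tilde\zeta}|=|n\cdot U|$. By Cauchy–Schwarz,

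$$U^*GU\ge|n\cdot U|^2/(n^\top G^{-1}n),$$

with equality when $U$ is a multiple of $G^{-1}n$. Every $U\in L^2$ arises from some $\Xi$, by solving a linear ODE. Thus every $\tilde\zeta$ with $\tilde\zeta(0)=0$ arises with equality, and (5) gives the criterion.

The form is affine in $\mu$. Interpolating between $\mu=0$ and $\mu=2/\gamma$ gives the lower bound. If $\gamma=0$, then $g=0$ and the bound is immediate.

In the two special cases, $g^\top G^{-1}g=|g|^2n^\top G^{-1}n$. Change time by $d\tau=(n^\top G^{-1}n)\,dt$, so that $\tau$ ranges over an interval $[0,\tau_1]$. The quotient in (5) becomes $|g|^2\int|\zeta|^2d\tau/\int|\zeta_\tau|^2d\tau$. Its supremum is $(2|g|\tau_1/\pi)^2$, attained by $\sin(\pi\tau/2\tau_1)$. □

### A.3 The Displacement Bound

We sum the second variation over a rotating orthonormal basis. The rotation extracts the negative contribution of the skew-symmetric term, however irregular the adapter is at scale $1/k$.

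*Proof of Theorem 3.* In this proof, $G$ and its derivatives are evaluated at $(z+\xi_t(z),t)$.

**Step 1: the action is spread evenly in time.** In coordinates on $\mathcal F_k^d$,

$$\Delta=\int_0^1 E(t)\,dt,\qquad E=\dot\xi^\top\mathbb G(\xi,t)\dot\xi,$$

where $\mathbb G$ is smooth and positive definite on the admissible set. A stationary path is therefore a smooth solution of the Euler–Lagrange equation, and it satisfies $\dot E=-\dot\xi^\top(\partial_t\mathbb G)\dot\xi$. Since $-CG\preceq\partial_tG\preceq CG$, we get $|\dot E|\le CE$. Hence

$$\max_tE(t)\le C\min_tE(t).\tag{11}$$

**Step 2: variations in one coordinate.** Fix a coordinate vector $e$, and set

$$\alpha={\rm adj}(F)\,e,\qquad h=e^\top G\dot\xi,\qquad b=h\alpha.$$

For a scalar perturbation $\eta=\psi e$, we have exactly $\det(F+\epsilon D\eta)=\det F+\epsilon\,\alpha\cdot\nabla\psi$. The coefficient of $\epsilon^2$ in $\Delta(\xi+\epsilon\eta)$ is

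$$\begin{aligned}Q_e(\psi)=\iint\Big\{&\det F\Big[(e^\top Ge)\dot\psi^2+2\psi\dot\psi\,e^\top(\partial_eG)\dot\xi+\tfrac12\psi^2\,\dot\xi^\top(\partial_e^2G)\dot\xi\Big]\\&+2\dot\psi\,b\cdot\nabla\psi+\psi\,(\alpha\cdot\nabla\psi)\,\dot\xi^\top(\partial_eG)\dot\xi\Big\}.\end{aligned}\tag{12}$$

It is nonnegative whenever $\psi_0=\psi_1=0$.

Let $M_t=P_k(b_t\cdot\nabla)$ act on $\mathcal F_k$, let $A_t$ be its skew-symmetric part, and put $N=\dim\mathcal F_k$. In the Fourier basis,

$$M_{\nu\nu'}=i\,\hat b(\nu-\nu')\cdot\nu',\qquad A_{\nu\nu'}=i\,\hat b(\nu-\nu')\cdot\frac{\nu+\nu'}2.$$

The frequency set is symmetric, so ${\rm tr}\,M_t=0$.

Fix a difference $\omega=\nu-\nu'$ with $|\omega|\le3k/2$. The midpoints $(\nu+\nu')/2$ include every point of $\omega/2+2\pi\mathbb Z^d$ in the ball of radius $k/4$. For $k\ge C$, the sum of their outer products is at least $ck^{d+2}I$. Consequently

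$$\|A_t\|_{\rm HS}^2\ge cNk^2\|P_{3k/2}b_t\|^2.\tag{13}$$

**Step 3: a rotating basis.** Let $H=K^d\max(1,\sup|G|)$, so that $\det F\,(e^\top Ge)\le H$. Start from an orthonormal basis of $\mathcal F_k$ and solve $\dot f_j=-H^{-1}A_tf_j$. The functions $f_j$ remain orthonormal. Put $\zeta(t)=\sin\pi t$ and $\psi_j=\zeta f_j$.

Every orthonormal basis of $\mathcal F_k$ satisfies $\sum_jf_j(z)^2=N$. Thus, pointwise,

$$\sum_j\psi_j^2=N\zeta^2,\qquad\sum_j\psi_j\dot\psi_j=N\zeta\dot\zeta,\qquad\sum_j\psi_j\nabla\psi_j=0.$$

After averaging (12) over $j$, its last term vanishes. At each time, its second and third terms contribute at most $CH(\dot\zeta^2+\zeta^2\|\dot\xi_t\|^2)$. For the remaining two terms, ${\rm tr}\,M_t=0$ and ${\rm tr}(A_t^\top M_t)=\|A_t\|^2_{\rm HS}$ give

$$\frac1N\sum_j\Big(H\|\dot\psi_j\|^2+2\langle\dot\psi_j,M_t\psi_j\rangle\Big)=H\dot\zeta^2-\frac{\zeta^2\|A_t\|^2_{\rm HS}}{NH}.$$

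Write $B=\int_0^1\zeta^2\|\dot\xi_t\|^2dt$. Since every $Q_e(\psi_j)$ is nonnegative, (13) yields

$$k^2\int_0^1\zeta^2\|P_{3k/2}b_t\|^2dt\le CK^{2d}(1+B).\tag{14}$$

**Step 4: the low frequencies of $b$ control the velocity.** Fix $t$, write $F=F'O$ as in the definition of distortion, and put $a=O^\top e$. Then $a\cdot\alpha=e^\top{\rm adj}(F')e$ is a principal minor of $F'$ of order $d-1$, equal to one if $d=1$. The corresponding submatrix has symmetric part at least $I/K$. Hence

$$a\cdot\alpha\ge K^{1-d},\qquad|\alpha|\le K^{d-1}.$$

Now $ha=(ae^\top G)\dot\xi$, and the matrix $ae^\top G$ is $CK$-Lipschitz in $z$. Convolve this matrix with a rescaled Schwartz kernel of integral one whose Fourier transform is supported in $|\nu|\le k/2$. The convolution changes the matrix by at most $CK/k$, and its product with $\dot\xi$ has bandwidth $3k/2$. Therefore

$$\|(I-P_{3k/2})(ha)\|\le CK\|\dot\xi_t\|/k.$$

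It follows that

$$K^{1-d}\|h\|^2\le\langle b,ha\rangle\le\|P_{3k/2}b\|\,\|h\|+CK^d\|h\|\,\|\dot\xi_t\|/k.$$

Cancel $\|h\|$, square, integrate against $\zeta^2$, and apply (14). Then sum over the $d$ coordinate vectors, using $\sum_e\|h\|^2=\|G\dot\xi_t\|^2\ge c\|\dot\xi_t\|^2$. The result is

$$k^2B\le CK^{4d-2}(1+B).$$

For $k\ge CK^{2d}$ with $C$ large, this gives $B\le CK^{4d}/k^2$. By (11) and $K^{-d}\le\det F\le K^d$,

$$\Delta\le C\!\int_0^1\zeta^2E\,dt\le\frac{CK^{5d}}{k^2},\qquad\|\dot\xi\|_2^2\le CK^d\Delta\le\frac{CK^{6d}}{k^2}.\tag{15}$$

Finally, $\Phi_1$ is Lipschitz and the periodized source density is bounded. Hence $\mathbb E|T_{0,1}(Z)-\Phi_1(Z)|^2\le C\|\xi_1\|^2\le C\|\dot\xi\|_2^2$. □

### A.4 The Upper Limit on the Weight

*Proof of Theorem 4(a).* We drop the superscript $k$. Constants may now depend on the distortion bound.

**Step 1: rescaling.** Define

$$[\eta]=k\|\dot\eta\|_2+\|D\eta\|_\infty.$$

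By (15), $[\xi]$ is bounded. A 1-Lipschitz function on $\mathbb T$ that reaches height $r\le1$ has squared $L^2$ norm at least $cr^{d+2}$. Hence $\|\eta\|_\infty\le Ck^{-2/(d+2)}[\eta]$ for large $k$. In particular, $\|\xi\|_\infty\to0$.

Choose a fixed trigonometric vector field $\varphi$ with $\int g\cdot\varphi\ne0$. Then $d\Delta(\xi)(t\varphi)=O(1/k)$, while $dR(\xi)(t\varphi)\to\int g\cdot\varphi$. Stationarity therefore bounds $k\lambda_k$. Pass to a subsequence along which $k\lambda_k\to\mu$ and $k\dot\xi\rightharpoonup w$ in $L^2$.

Consider the functionals

$$\mathcal J(\xi)=k^2\big(J_{\lambda_k}(\xi)-J_{\lambda_k}(0)\big),\qquad\mathcal J^0(\xi)=k^2\Big(\iint\det F\;\dot\xi^\top G(z,t)\dot\xi+\lambda_k\!\int g\cdot\xi_1\Big).$$

Their difference and its first two derivatives tend to zero, uniformly on sets of points and directions that are bounded in $[\cdot]$. Indeed, each term in the difference of the actions is bounded by a product of three kinds of factors:

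- two time derivatives, whose product has integral $O(k^{-2})$;
- spatial gradients, which are uniformly bounded;
- at least one undifferentiated factor, which is uniformly $o(1)$.

The terminal error is $k^2\lambda_k\,O(k^{-2})=o(1)$. The same counting shows that the derivatives of both functionals are bounded on these sets. Below, $G=G(z,t)$.

Let $\varphi$ be a fixed trigonometric vector field, smooth in time, with $\varphi_0=0$. Stationarity in the direction $\varphi/k$ gives

$$\iint\big(2\det F\;G\,k\dot\xi+\mu g\big)\cdot\dot\varphi\to0.\tag{16}$$

**Step 2: stable ripples carry no net drift.** We claim that $\det F$ can be replaced by $1$ in (16). If $d\ge2$, this follows from $\det F\to1$ in $L^2$.

Let $d=1$, and write primes for $\partial_z$. With $a=G\dot\varphi$, we must prove

$$k\iint a\,\dot\xi\,\xi'\to0.\tag{17}$$

For fixed $s$, put $\xi^s(z)=\xi(z+s/k)$ and $\eta=\xi^s-\xi$. Translation preserves $\mathcal H_k$ and $[\cdot]$, and it changes $G$ and $g$ by $O(1/k)$. Therefore

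$$\mathcal J^0(\xi^s)=\mathcal J^0(\xi)+o(1),\qquad d\mathcal J^0(\xi)=o(1),\qquad d\mathcal J^0(\xi^s)=o(1),$$

where the derivatives are measured in the norm dual to $[\cdot]$.

In dimension one, $\mathcal J^0$ is cubic. The polynomial $\epsilon\mapsto\mathcal J^0(\xi+\epsilon\eta)-\mathcal J^0(\xi)$ has values and slopes $o(1)$ at both $0$ and $1$, so all its coefficients are $o(1)$. Thus $d^2\mathcal J(\xi)(\eta,\eta)=o(1)$. This Hessian is nonnegative and bounded, so Cauchy–Schwarz gives $d^2\mathcal J(\xi)(\eta,\varphi/k)=o(1)$.

The exact Taylor expansion of the cubic is

$$\big(d\mathcal J^0(\xi^s)-d\mathcal J^0(\xi)\big)(\varphi/k)=d^2\mathcal J^0(\xi)(\eta,\varphi/k)+k\iint G\,(2\eta'\dot\eta\,\dot\varphi+\dot\eta^2\varphi').$$

The term containing $\varphi'$ is $O(1/k)$. Hence $k\iint a\,\dot\eta\,\eta'\to0$. Expand this product and translate the terms that contain $\dot\xi^s$. Since $a$ is Lipschitz, we obtain

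$$k\iint a\,\dot\xi\,\big[2\xi'(z)-\xi'(z+s/k)-\xi'(z-s/k)\big]\to0.$$

Average over $s\in[0,L]$, using bounded convergence. The sum of the two translated derivatives averages to

$$\frac kL\big[\xi(z+L/k)-\xi(z-L/k)\big],$$

which has $L^2$ norm at most $C/L$. Therefore $\limsup|k\iint a\dot\xi\xi'|\le C/L$. Letting $L\to\infty$ proves (17).

In both cases, (16) now gives

$$2Gw=-\mu g.\tag{18}$$

This identifies the weak limit, and integration in time gives $k\xi_1\rightharpoonup\mu u_*$. Since $R(\xi)-R(0)=\int g\cdot\xi_1+O(k^{-2})$, both statements in (8) follow.

**Step 3: waves at the edge of the band.** Fix a unit vector $n$, a real trigonometric polynomial $\chi\in\mathcal F_r$, and a smooth amplitude $\Xi$ with $\Xi(0)=0$. Choose frequencies $\nu_k$ with $|\nu_k|\le k-r$ and $\nu_k/k\to n$. Let $\eta^{(1)},\eta^{(2)}$ be the real and imaginary parts of

$$k^{-1}\chi(z)\,\Xi(t)\,e^{i\nu_k\cdot z}.$$

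Both belong to $\mathcal H_k$ and are bounded in $[\cdot]$. Each gradient is uniformly within $o(1)$ of a matrix of rank at most one. The term of $\det(F+\epsilon D\eta^{(j)})$ that is quadratic in $\epsilon$ is therefore uniformly $o(1)$. Adding the two second variations cancels the oscillating phase and gives

$$0\le\iint\chi^2\Big(\det F\;\dot\Xi^*G\dot\Xi+2\,{\rm Re}\Big[i\,\big(n^\top{\rm adj}(F)\,\Xi\big)\,\overline{k\dot\xi^\top G\dot\Xi}\,\Big]\Big)+o(1).$$

If $d=1$, then ${\rm adj}(F)=1$ and $\det F\rightharpoonup1$. If $d\ge2$, then ${\rm adj}(F)\to I$ and $\det F\to1$ in $L^2$. In either case, (18) gives

$$\int_{\mathbb T}\chi(z)^2\,q_{z,\mu n}(\Xi)\,dz\ge0.$$

Concentrating $\chi^2$ at a point shows that $q_{z,\mu n}\ge0$ for all $z$ and $n$, first on smooth amplitudes and then on all amplitudes by density. Lemma 2 gives $\mu\Gamma\le2$, which proves (7). □

### A.5 Attaining the Threshold

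*Proof of Theorem 4(b).* Put $\lambda=\mu/k$, where $\mu\Gamma<2$. Constants may now depend on $\mu$.

**Step 1: an approximate stationary point.** Let $\mathcal L$ be the integrand of $\Delta$ in (3). For smooth $\xi$, integration by parts gives $dJ_\lambda(\xi)\eta=\iint\mathcal E\cdot\dot\eta$, where

$$\mathcal E(z,t)=\mathcal L_{\dot\xi}+\int_t^1\big(\mathcal L_\xi-{\rm div}\,\mathcal L_{D\xi}\big)\,ds+\lambda\nabla_yW(z,\xi_1).$$

This equals $2G(z,t)\dot\xi+\lambda g$ plus terms of order at least two in $\lambda$, $\xi$ and the derivatives of $\xi$.

Substitute $\xi=\sum_{j=1}^{d+2}\lambda^j\xi^{(j)}$. The coefficient of $\lambda^j$ in $\mathcal E$ is $2G\dot\xi^{(j)}$ plus a smooth function determined by the earlier terms. We can therefore choose smooth $\xi^{(j)}$, vanishing at $t=0$, so that $\mathcal E=O(\lambda^{d+3})$ uniformly. The first term satisfies $2G\dot\xi^{(1)}=-g$.

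Let $\xi^\circ$ be the projection of this sum onto $\mathcal H_k$. The projection error decays faster than every power of $k$, in every $C^r$ norm. Thus

$$\|dJ_\lambda(\xi^\circ)\|_{\mathcal H_k^*}=O(k^{-d-3}),\qquad2G\dot\xi^\circ=-\lambda g+O(k^{-2}),\tag{19}$$

and $\xi^\circ$ is $O(1/k)$ in every $C^r$ norm.

**Step 2: the leading Hessian.** Uniformly over $\eta\in\mathcal H_k$, we claim that

$$\tfrac12d^2J_\lambda(\xi^\circ)(\eta,\eta)=Q(\eta)+O(1/k)\|\dot\eta\|_2^2,\qquad Q(\eta)=\iint\big(\dot\eta^\top G\dot\eta-\lambda(g\cdot\dot\eta)\,{\rm div}\,\eta\big).\tag{20}$$

To check this, expand (3) and use $\|D\eta_t\|\le k\|\dot\eta\|_2$.

- The coefficients of $\dot\eta\,\dot\eta$ and $\dot\eta\,D\eta$ differ from those in $Q$ by $O(k^{-1})$ and $O(k^{-2})$, respectively.
- The coefficient of $\eta\,D\eta$ is $O(k^{-2})$. Those of $\eta\,\dot\eta$, $\eta\,\eta$ and the terminal term are $O(k^{-1})$.
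- The term quadratic in $D\eta$ is $(\dot\xi^{\circ\top}G\dot\xi^\circ)\,\sigma_2(D\eta)+O(k^{-3})|D\eta|^2$, where $\sigma_2(D\eta)=\tfrac12\,{\rm div}\big(\eta\,{\rm div}\,\eta-(D\eta)\eta\big)$. One integration by parts bounds its integral by $Ck^{-1}\|\dot\eta\|_2^2$.

**Step 3: coercivity.** Let $Q_y$ be $Q$ with $G$ and $g$ frozen at the spatial point $y$. By Parseval,

$$Q_y(\psi)=\sum_\nu q_{y,\lambda\nu}(\hat\psi_\nu).$$

Fix $r$. For large $k$, Lemma 2 gives $Q_y(\psi)\ge c_0\|\dot\psi\|_2^2$ on $\mathcal H_{k+r}$, with $c_0>0$ independent of $y$, $r$ and $k$.

Let $\chi\in\mathcal F_r$ be a normalized product Dirichlet kernel, so that $\chi^2$ is a Fejér kernel of integral one. Put $\chi_y=\chi(\cdot-y)$. Then

$$\int_{\mathbb T}Q_y(\chi_y\eta)\,dy\ge c_0\|\dot\eta\|_2^2.$$

The left side equals $Q(\eta)$ with $G$ and $g$ replaced by their Fejér means, plus a term $O_\chi(\lambda)\|\dot\eta\|_2^2$ arising from $\nabla\chi$. If these means are uniformly within $\delta$ of $G$ and $g$, the replacement changes $Q$ by at most $C\delta(1+\mu)\|\dot\eta\|_2^2$.

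Choose $\chi$ so that $\delta$ is small, and then take $k$ large. This gives $Q(\eta)\ge\frac12c_0\|\dot\eta\|_2^2$.

**Step 4: an exact minimizer.** Consider the closed ball of radius $k^{-d/2-2}$ about $\xi^\circ$ in $\mathcal H_k$. By (10), every $\xi$ in this ball satisfies

$$\|\dot\xi-\dot\xi^\circ\|_{L^2_tL^\infty_z}+\|\xi-\xi^\circ\|_\infty\le Ck^{-2},\qquad\|D\xi-D\xi^\circ\|_\infty\le Ck^{-1}.$$

Between $\xi^\circ$ and $\xi$, the Hessian coefficients change as follows:

- that of $\dot\eta\,\dot\eta$ by $O(k^{-1})$ in $L^\infty$;
- those with one factor $\dot\eta$ by $O(k^{-2})$ in $L^2_tL^\infty_z$;
- the remaining action coefficients by $O(k^{-3})$ in $L^1_tL^\infty_z$, and the terminal coefficient by $O(k^{-3})$ uniformly.

Thus (20) holds throughout the ball, and $J_\lambda$ is strongly convex there with a constant independent of $k$. By (19), its minimizer over the ball is within $O(k^{-d-3})$ of the center. It is therefore an interior point and a strict local minimizer. It satisfies $\|D\xi\|_\infty=O(1/k)$, so it is admissible. □

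*Proof of Theorem 4(c).* Where $g\ne0$, take $n=g/|g|$. Lemma 2 gives

$$|u_*\cdot n|=\tfrac12|g|\int_0^1n^\top G^{-1}n\,dt=\tfrac\pi4\gamma(z,n)\le\tfrac\pi4\Gamma.$$

Multiplying by $\mu\le2/\Gamma$ proves the inequality. If $G$ is scalar, then $\gamma$ does not depend on $n$, and $u_*$ is parallel to $g$. Hence $\max_z|u_*|=\pi\Gamma/4$. □

### A.6 The Exact Classification

*Proof of Proposition 5.* Direct differentiation shows that $\xi^*_t\equiv mt$ is stationary. It is the only stationary point that is constant in $z$. Its second variation is

$$\sum_\nu\int_0^1\Big((1+r_\nu)|\partial_t\hat\eta_\nu|^2+2m\nu\,{\rm Re}\big[i\hat\eta_\nu\,\overline{\partial_t\hat\eta_\nu}\,\big]\Big)dt.$$

Apply Lemma 2 to each mode, with $G=1+r_\nu$, $g=-2m$ and $\mu n=\nu$. The Hessian is coercive if $mk_{\rm eff}<\pi/2$. It has a negative direction if $mk_{\rm eff}>\pi/2$.

Now let $\xi$ be any stationary point with nonnegative Hessian. Since $J^{\rm hom}$ is cubic, its Hessian is an affine function of the base point. The set $\mathcal S$ on which the Hessian is nonnegative is therefore closed and convex, and $J^{\rm hom}$ is convex on $\mathcal S$.

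All spatial translates of $\xi$ lie in $\mathcal S$ and have the same objective value. Their average $\bar\xi$ lies in $\mathcal S$, is constant in $z$, and satisfies $J^{\rm hom}(\bar\xi)\le J^{\rm hom}(\xi)$.

On the segment from $\xi$ to $\bar\xi$, the objective is convex, starts with slope zero, and ends no higher than it starts. It is therefore constant. The nonnegative Hessians at both ends vanish on $(\eta,\eta)$, where $\eta=\bar\xi-\xi$, so $\eta$ lies in both kernels. Since the Hessian is affine,

$$dJ^{\rm hom}(\bar\xi)=dJ^{\rm hom}(\xi)+\tfrac12\big(d^2J^{\rm hom}(\xi)+d^2J^{\rm hom}(\bar\xi)\big)(\eta,\cdot)=0.$$

Hence $\bar\xi=\xi^*$, and so $\xi^*\in\mathcal S$. This is impossible if $mk_{\rm eff}>\pi/2$. If $mk_{\rm eff}<\pi/2$, the Hessian at $\xi^*$ has trivial kernel, so $\eta=0$ and $\xi=\xi^*$. □
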